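\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\Q{{\mathbb{Q}}}
\def\val{\operatorname{val}}
\def\diam{\operatorname{diam}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title[Countably additive transport plans]{Countably additive transport plans for separable Baire measures: non-existence, universality and duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show in ZFC that two separable Baire probability measures on completely regular Hausdorff spaces need not be the marginals of any Baire measure on the product. More generally, any constraint on the support of a transport plan between separable metric spaces can be enforced by topology alone, after passing to non-metrizable spaces with the same marginal measure algebras. For separable marginals and bounded costs that are equicontinuous in each variable, we find the exact dual of the countably additive problem in which a vanishing amount of mass may be left behind. We also characterize the pairs of separable marginals for which the classical Monge-Kantorovich duality holds, with countably additive plans, for all such costs.
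\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ and $Y$ be completely regular Hausdorff spaces with Baire probability measures $\mu$ and $\nu$, and let $c:X\times Y\to\R$ be a bounded continuous cost. Write $\Pi_\sigma(\mu,\nu)$ for the set of \emph{plans}, that is, of countably additive Baire measures on $X\times Y$ with marginals $\mu$ and $\nu$. The primal problem is
$$ {\bf (KP)}\qquad \val{\bf (KP)}:=\inf\left\{\int c\,d\gamma:\gamma\in\Pi_\sigma(\mu,\nu)\right\},$$
where $\inf\emptyset=+\infty$. With $\phi\oplus\psi(x,y):=\phi(x)+\psi(y)$, the dual problem is
$$ {\bf (DP)}\qquad \val{\bf (DP)}:=\sup\left\{\int\phi\,d\mu+\int\psi\,d\nu:\phi\oplus\psi\le c\right\},$$
the supremum being taken over bounded continuous $\phi$ and $\psi$.

For Radon marginals the two values agree, see H.~G.~Kellerer \cite{Ke} and D.~A.~Edwards \cite{Ed}. M.~Bachir \cite{Ba} has recently considered the much larger class of separable measures in the sense of R.~M.~Dudley \cite{Du}. For bounded costs which are equicontinuous in each variable (property $(H)$), he proves that {\bf (DP)} has a solution and that its value is the least cost of a \emph{finitely additive} plan. He explains that he turns to finitely additive plans because nothing guarantees that a countably additive one exists.

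\medskip
\paragraph{\bf The aim} We settle the questions that this leaves open. Can $\Pi_\sigma(\mu,\nu)$ be empty? What can this set look like? When does the duality hold with countably additive plans, and what replaces it otherwise?

The difficulty is that the Baire $\sigma$-algebra of $X\times Y$ can be larger than the product of the Baire $\sigma$-algebras. On the product $\sigma$-algebra there is always the coupling $\mu\otimes\nu$. Duality is known there when one marginal is perfect (D.~Ramachandran and L.~R\"uschendorf \cite{RR}), and under a condition on the cost close to $(H)$ (P.~Rigo \cite[Theorem 3]{Ri}). But such a coupling need not integrate the continuous functions on $X\times Y$. It is known that $\mu\otimes\nu$ has a Baire extension if one measure is $\tau$-additive or one space is sequential, see \cite[Chapter 7]{Bo} and \cite[\S436]{Fr}. We know of no earlier example without such an extension. The extension of products of Borel measures to the Borel sets \cite{Jo} is a different problem, which we do not treat.

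Our results are the following.

$1.$ \emph{Universality} (Theorem \ref{main}). Let $\rho:P\to X_0\times Y_0$ be any continuous map, where the three spaces are nonempty and completely regular Hausdorff. We construct spaces $X$ and $Y$ to which the separable probability measures on $X_0$ and $Y_0$ lift without change of measure algebra. The separable plans between two lifts correspond bijectively to the separable measures on $P$ with the original marginals. If $X_0$, $Y_0$ and $P$ are separable metrizable, this describes all the plans. In particular, the plans can be confined to an arbitrary nonempty subset of $[0,1]^2$, and {\bf (DP)} does not detect this.

$2.$ \emph{Non-existence} (Corollary \ref{noplan}). There are two separable Baire probability measures, on spaces of cardinality $\aleph_1$, with no plan at all. There are also separable marginals with exactly one plan and a duality gap for a bounded cost with the property $(H)$ (Example \ref{ex1}). So finitely additive plans cannot be removed from the theorem of \cite{Ba}.

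$3.$ \emph{The exact dual} (Theorem \ref{relaxed}). Call a rectangle forbidden if no countably additive partial plan charges it. Let the marginals be separable and let $c$ be bounded with the property $(H)$. If a vanishing amount of mass may be left behind, the optimal cost equals the value of a dual problem in which $\phi\oplus\psi\le c$ is required only outside forbidden rectangles.

$4.$ \emph{A criterion} (Theorem \ref{criterion}). For separable marginals, $\val{\bf (KP)}=\val{\bf (DP)}$ for all bounded costs with the property $(H)$ if and only if every forbidden rectangle has a null side. This is so if one marginal is $\tau$-additive, or one space is a $k$-space, or one space is pseudocompact (Corollary \ref{positive}).

Theorem \ref{main} also has a topological consequence. It is classical that the canonical map $\upsilon(X\times Y)\to\upsilon X\times\upsilon Y$ between Hewitt realcompactifications need not be a homeomorphism \cite{Co,Oh}. We show that it need not be onto, and that every separable metrizable space occurs as a fibre of such a map (Corollary \ref{hewitt}).

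\medskip
\paragraph{\bf A few words about the method} A point of $X$ has an ordinal height $s$ and carries two functions defined on the ordinals above $s$. At large heights, a continuous function on $X$ alone does not depend on them. A point of $Y$ of height $t>s$, however, can read them just below $t$, and this reading is jointly continuous. One function returns a point of $P$. The other returns an ordinal $\ge s$, and so cuts the region where it can be read into open pieces that every plan must neglect. We add exceptional points at which the second reading fails, and place them over a dense subset of $P$. These points determine the plans.

The construction uses two classical ideas: the pressing-down argument behind Dieudonn\'e's measure on $\omega_1$, and the fact that the product of two disjoint stationary sets splits into two clopen triangles (see \cite{KOT} for such products). The relaxation by partial plans, and its treatment by separation in $L^1\times L^1$, are due to M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer \cite{BLS}, who used them for infinite costs on Polish spaces. The description of a support by null rectangles goes back to W.~Arveson \cite{Ar}. The cell-by-cell approximation in Theorem \ref{criterion} follows the pattern of \cite[Theorem 3]{Ri}.

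\medskip
Section \ref{S1} fixes the terminology. Section \ref{S2} contains the construction and the universality theorem. Section \ref{S3} gives the exact dual. Section \ref{S4} returns to the classical duality and ends with examples.

\section{Reminders and definitions}\label{S1}

All spaces are completely regular and Hausdorff, and we work in ZFC. We write $C_b(X)$ for the space of bounded continuous real functions on $X$.

\subsection{Baire measures} A cozero set is a set $\{g>0\}$ with $g:X\to[0,1]$ continuous. These sets generate the Baire $\sigma$-algebra. Measures are finite, non-negative and countably additive. The set $\mathcal P_\sigma(X)$ of Baire probability measures carries the weak topology induced by $C_b(X)$, and $f_\#\mu$ is the image of $\mu$ under $f$.

{\bf 1. (Representation)} A positive linear functional $\Lambda$ on $C_b(X)$ such that $\Lambda(f_n)\to0$ whenever $f_n\downarrow0$ pointwise is the integral against a unique Baire measure \cite[\S7.10]{Bo}.

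{\bf 2. (Separable measures)} A Baire measure $\mu$ is \emph{separable} if, for every continuous map $f$ into a metric space, $f_\#\mu$ is carried by a closed separable set. This is the definition of \cite{Du,Ba}, with pseudometrics replaced by their metric quotients. We write $\mathcal P_s(X)$ for the separable Baire probability measures and $\Pi_s(\mu,\nu)$ for the separable plans. Continuous images of separable measures are separable. The integral against a separable measure is continuous, for pointwise convergence, on every uniformly bounded equicontinuous subset of $C_b(X)$ \cite[Proposition 4.1]{Wh}.

{\bf 3. (Small weight)} A finite Borel measure on a metric space of density at most $\aleph_1$ is carried by a closed separable set. This is the theorem of Marczewski and Sikorski \cite{MS}, combined with Ulam's theorem that $\aleph_1$ is not real-valued measurable. Hence every Baire measure on a space of weight at most $\aleph_1$ is separable.

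{\bf 4. ($\tau$-additive measures)} A measure $\mu\in\mathcal P_\sigma(X)$ is \emph{$\tau$-additive} if every cover of $X$ by cozero sets has finite subfamilies whose unions have measure arbitrarily close to $1$.

\subsection{Stationary sets} Let $\kappa$ be an uncountable successor cardinal, with its order topology. A \emph{club} is a closed unbounded subset of $\kappa$, and a set is \emph{stationary} if it meets every club. We use the following facts \cite[Chapter 8]{Je}. A set of fewer than $\kappa$ ordinals below $\kappa$ is bounded in $\kappa$. The intersection of fewer than $\kappa$ clubs is a club, so a partition of a stationary set into fewer than $\kappa$ pieces has a stationary piece. If $\zeta(\sigma)<\sigma$ for all $\sigma$ in a stationary set, then $\zeta$ is constant on a stationary subset (Fodor's lemma). Finally, the ordinals of cofinality $\omega$ below $\kappa$ can be split into $\kappa$ disjoint stationary sets.

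\subsection{Transport problems} For a bounded function $c:X\times Y\to\R$, put
$$d_X(x,x'):=\sup_{y}|c(x,y)-c(x',y)|,\qquad d_Y(y,y'):=\sup_x|c(x,y)-c(x,y')|.$$
Following \cite{Ba}, we say that $c$ has the \emph{property $(H)$} if both pseudometrics are continuous. Such a cost is continuous.

\begin{definition} Let $\mu\in\mathcal P_\sigma(X)$ and $\nu\in\mathcal P_\sigma(Y)$. A \emph{partial plan} is a Baire measure on $X\times Y$ whose marginals are dominated by $\mu$ and $\nu$. A rectangle $A\times B$ with Baire sides is \emph{forbidden} if $\gamma(A\times B)=0$ for every partial plan $\gamma$.
\end{definition}

\paragraph{\bf A. The relaxed primal problem} For $\varepsilon>0$, let $V_\varepsilon$ be the infimum of $\int c\,d\gamma$ over the partial plans of mass at least $1-\varepsilon$. We set
$${\bf (RP)}\qquad \val{\bf (RP)}:=\lim_{\varepsilon\downarrow0}V_\varepsilon\in\R\cup\{+\infty\}.$$

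\paragraph{\bf B. The relaxed dual problem} A pair $(\phi,\psi)$ of Baire functions with finitely many values is \emph{admissible} if $\phi\oplus\psi\le c$ outside a finite union of forbidden rectangles. We set
$${\bf (RD)}\qquad \val{\bf (RD)}:=\sup\left\{\int\phi\,d\mu+\int\psi\,d\nu:(\phi,\psi)\text{ admissible}\right\}.$$

\section{Universality of the set of plans}\label{S2}

In this section, $\mathfrak m$ is an infinite cardinal and $\kappa:=\mathfrak m^+$. We are given nonempty spaces $X_0$, $Y_0$, $P$ of weight at most $\mathfrak m$ and a continuous map
$$\rho=(\rho_1,\rho_2):P\to X_0\times Y_0.$$
The main case is $\mathfrak m=\aleph_0$, with $\rho$ the inclusion of a subset of $[0,1]^2$.

Fix a dense set $D\subseteq P$ with $|D|\le\mathfrak m$. Fix pairwise disjoint stationary sets $S$, $T$ and $T_q$ $(q\in D)$ of ordinals of cofinality $\omega$ below $\kappa$. After intersecting each $T_q$ with a club, we may assume that its elements are limit points of $T$. For $\delta\in T_q$, choose a set $E_\delta\subseteq\delta$ of order type $\omega$ such that both $E_\delta$ and $\delta\setminus E_\delta$ are cofinal in $\delta$.

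A function on $[s,\kappa)$ is a \emph{step function} if its domain splits into finitely many intervals $[\alpha,\beta)$ on each of which it is constant. A constant function is denoted by its value. If $t>s$ is a limit ordinal and a function $a$ is constant on $[\alpha,t)$ for some $\alpha\in[s,t)$, we write $a(t^-)$ for this constant. For step functions it always exists.

The \emph{regular points} of $X$ are the quadruples $x=(u,s,a,p)$, where $u\in X_0$, $s\in S$, and
$$a:[s,\kappa)\to[s,\kappa),\qquad p:[s,\kappa)\to P$$
are step functions. The \emph{regular points} of $Y$ are the triples $y=(v,t,b)$, where $v\in Y_0$, $t\in T$, and $b:[t,\kappa)\to[t,\kappa)$ is a step function.

The remaining points of $X$ and $Y$ are defined as follows. For $q\in D$, $\delta\in T_q$ and $\sigma\in S\cap\delta$, let $a_{\sigma,\delta}$ be the function on $[\sigma,\kappa)$ equal to $\sigma+1$ on $E_\delta$ and to $\sigma$ elsewhere. Put
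$$x_{\sigma,\delta}:=(\rho_1(q),\sigma,a_{\sigma,\delta},q)\in X,\qquad y_\delta:=(\rho_2(q),\delta,\delta)\in Y,$$
and $z_{\sigma,\delta}:=(x_{\sigma,\delta},y_\delta)$. Note that $a_{\sigma,\delta}(t^-)$ exists for every limit ordinal $t>\sigma$ other than $\delta$.

We regard $u,s,a,p,v,t,b$ as coordinate functions on $X$, $Y$ and $Z:=X\times Y$. Give $X$ the coarsest topology for which $u:X\to X_0$ and $s:X\to\kappa$ are continuous and the sets
\begin{equation}\label{subbase}
\{s\le\alpha,\ a=\xi\text{ on }[\alpha,\beta)\},\qquad \{s\le\alpha,\ p([\alpha,\beta))\subseteq W\}
\end{equation}
are open, for all $\alpha<\beta<\kappa$, $\xi<\kappa$ and open $W\subseteq P$. The topology of $Y$ is defined in the same way from $v$, $t$ and $b$. The sets $\{s\le\alpha\}$ and $\{t\le\alpha\}$ are clopen. Since $s\ne t$ everywhere on $Z$, the open sets $\{s<t\}$ and $\{t<s\}$ partition $Z$. Define $\theta:Z\to P$ by
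$$\theta:=p(t^-)\quad\text{on }\{s<t\},$$
and let $\theta$ be constant on $\{t<s\}$.

\begin{lemma}\label{top} The following assertions hold. Assertions $(i)$--$(iv)$ also hold for $Y$, with the references to $p$ and to $x_{\sigma,\delta}$ omitted.

$(i)$ $X$ is a completely regular Hausdorff space of weight at most $\kappa$.

$(ii)$ Let $O$ be a neighbourhood of a point $x=(u,s,a,q)$ whose last coordinate is constant. There are $\zeta<s$ and neighbourhoods $U$ of $u$ and $W$ of $q$ such that $O$ contains every $(u',s',a',p')\in X$ with
$$u'\in U,\quad \zeta<s'\le s,\quad p'([s,\kappa))\subseteq W,\quad a'=a\text{ on }[s,\kappa).$$
If $x=x_{\sigma,\delta}$, there is moreover $\eta\in(\sigma,\delta)$ such that the last equality is needed only outside $[\eta,\delta)$.

$(iii)$ For every neighbourhood $O$ of a point $x$ there is $\beta<\kappa$ such that $O$ contains every point of $X$ obtained from $x$ by changing $a$ and $p$ on $[\beta,\kappa)$.

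$(iv)$ The regular points are dense in $X$.

$(v)$ The map $\theta$ is continuous.
\end{lemma}

\begin{proof} $(i)$ Let $g:P\to[0,1]$ be continuous and $\alpha<\beta<\kappa$. Put $h:=\min_{[\alpha,\beta)}g\circ p$ on $\{s\le\alpha\}$, and $h:=0$ elsewhere. The minimum exists because $p$ has finite range. For $r\ge0$, the set $\{h>r\}$ has the form \eqref{subbase}. For $\xi\in[\alpha,\beta)$, the evaluation $x\mapsto p(\xi)$ is continuous on $\{s\le\alpha\}$, as we see from the interval $[\xi,\xi+1)$. So $h$ is also upper semicontinuous, and hence continuous. If $x$ lies in the second set in \eqref{subbase}, take $g=1$ on the finite set $p([\alpha,\beta))$ and $g=0$ outside $W$. Then $h(x)=1$ and $h$ vanishes outside that set. The same argument applies to $a$, with the discrete space $\kappa$ in place of $P$. This gives complete regularity. The subbasic sets distinguish points, so $X$ is Hausdorff. For the weight, it suffices to let $W$ range over the finite unions of members of a base of $P$.

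$(ii)$ and $(iii)$ We may assume that $O$ is a finite intersection of subbasic sets containing $x$. The finitely many intervals involved lie in $[s,\kappa)$ and are bounded in $\kappa$. This gives $(iii)$ and the first part of $(ii)$. An interval $[\alpha,\beta)$ on which $a_{\sigma,\delta}$ is constant satisfies $\beta<\delta$ or $\alpha\ge\delta$, which gives the second part.

$(iv)$ We use $(ii)$. Replacing $a_{\sigma,\delta}$ by $\sigma$ on $[\eta,\delta)$ turns $x_{\sigma,\delta}$ into a regular point, since $E_\delta\cap\eta$ is finite. The point $y_\delta$ is the limit of the regular points $(\rho_2(q),t,\delta)$ as $t\uparrow\delta$ in $T$.

$(v)$ Suppose that $s<t$ and that $W$ is an open neighbourhood of $p(t^-)$. Choose $\alpha\in[s,t)$ with $p$ constant on $[\alpha,t)$. The conditions $s'\le\alpha<t'\le t$ and $p'([\alpha,t))\subseteq W$ define a neighbourhood which $\theta$ maps into $W$.
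\end{proof}

We first describe the continuous functions on each factor.

\begin{lemma}\label{factor} Let $f$ be a continuous map from $X$ into a metric space $M$. There is a unique continuous map $f_\infty:X_0\to M$ such that $f=f_\infty\circ u$ on $\{s>\alpha\}$ for some $\alpha<\kappa$. The same holds for $Y$, with $v$ and $t$.
\end{lemma}

\begin{proof} Fix a base $\mathcal B$ of $X_0$ with $|\mathcal B|\le\mathfrak m$, and a point $q\in P$. Let $u_0\in X_0$ and $k\ge1$. For $\sigma\in S$, choose a neighbourhood $O_\sigma$ of $(u_0,\sigma,\sigma,q)$ with $\diam f(O_\sigma)\le1/k$. Lemma \ref{top}$(ii)$ gives $\zeta_\sigma<\sigma$ and $U_\sigma\in\mathcal B$ containing $u_0$. By Fodor's lemma, $(\zeta_\sigma,U_\sigma)$ takes one value $(\zeta,U)$ on an unbounded set $S'\subseteq S$.

Let $x$ be a regular point of the open set $G:=\{u\in U,\ s>\zeta\}$. For $\sigma\in S'$ above $s$, let $x^\sigma$ be obtained by resetting $(a,p)$ to $(\sigma,q)$ on $[\sigma,\kappa)$. Then $x^\sigma\in O_\sigma$, and $x^\sigma\to x$ as $\sigma\uparrow\kappa$ by Lemma \ref{top}$(iii)$. Applying this to two points at once, and using density, we get $\diam f(G)\le1/k$.

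There are at most $\mathfrak m$ pairs $(U,k)$. So one ordinal $\alpha<\kappa$ can serve as $\zeta$ for all the pairs that arise. Thus, for every $k$, each point of $X_0$ has a neighbourhood $U$ with $\diam f(\{u\in U,\ s>\alpha\})\le1/k$. Since $u$ maps every set $\{s>\beta\}$ onto $X_0$, the existence, continuity and uniqueness of $f_\infty$ follow. For $Y$, use $T$ in place of $S$.
\end{proof}

The next lemma is the main step. For $q\in P$, $s\in S$ and $t\in T$ with $s<t$, put
$$w_{q,s,t}:=\big((\rho_1(q),s,s,q),(\rho_2(q),t,t)\big)\in Z.$$
Observe that $\theta(w_{q,s,t})=q$, and that $\theta(z_{\sigma,\delta})=q$ for $\delta\in T_q$.

\begin{lemma}\label{product} Let $f$ be a continuous map from $Z$ into a metric space $(M,d)$. There are a continuous map $f_*:P\to M$, an ordinal $\alpha<\kappa$ and a club $C$ such that:

$(a)$ $f(z_{\sigma,\delta})=f_*(q)$ whenever $q\in D$, $\delta\in T_q\cap C$, $\sigma\in S$ and $\alpha<\sigma<\delta$;

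$(b)$ $f(w_{q,s,t})=f_*(q)$ whenever $q\in P$, $s\in S\cap C$, $t\in T$ and $s<t$.
\end{lemma}

\begin{proof} For $q\in D$, let $Z_q$ be the set of pairs of regular points with $u=\rho_1(q)$, $v=\rho_2(q)$ and $p$ constant equal to $q$.

\emph{Step 1.} Let $k\ge1$, $\delta\in T_q$ and $\sigma\in S\cap\delta$. For ordinals $\zeta<\sigma<\eta<\delta$, consider
\begin{align*}
Q_k(\sigma,\delta)&:=\{z\in Z_q:\ \zeta<s\le\sigma,\ \ t>\eta,\ \ a=a_{\sigma,\delta}\text{ on }[\sigma,\eta)\},\\
B_k(\sigma,\delta)&:=\{z\in Q_k(\sigma,\delta):\ t<\delta,\ \ (a,b)=(\sigma,\delta)\text{ on }[\delta,\kappa)\}.
\end{align*}
By Lemma \ref{top}$(ii)$, we can fix $\zeta$ and $\eta$, depending on $(k,\sigma,\delta)$, so that
\begin{equation}\label{small}
d(f(z),f(z_{\sigma,\delta}))\le1/k\quad\text{for all }z\in B_k(\sigma,\delta).
\end{equation}
The set $B_k(\sigma,\delta)$ is nonempty, because $\delta$ is a limit point of $T$ and $E_\delta\cap\eta$ is finite.

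The set $Q_k(\sigma,\delta)$ is determined by the \emph{code} $(k,q,\zeta,\sigma,\eta,E_\delta\cap\eta)$. We say that $\delta$ uses this code, and we call a code \emph{rare} if the ordinals using it are bounded in $\kappa$. For each $\xi<\kappa$, at most $\mathfrak m$ codes have $\eta<\xi$. Let $C_0$ be the set of limit ordinals $\xi<\kappa$ such that every rare code with $\eta<\xi$ is used only by ordinals below $\xi$. This set is closed, and an iteration of length $\omega$ shows that it is unbounded. No element of $C_0$ uses a rare code.

Suppose that $\delta\in C_0$, and let $z_1,z_2\in Q_k(\sigma,\delta)$. Arbitrarily large ordinals $\delta'$ use the same code. For such a $\delta'$ above $t(z_1)$ and $t(z_2)$, reset $(a,b)$ to $(\sigma,\delta')$ on $[\delta',\kappa)$ in both points. The resulting points belong to $B_k(\sigma,\delta')$, and they converge to $z_1$ and $z_2$ as $\delta'\uparrow\kappa$. By \eqref{small} for $\delta'$, we get $d(f(z_1),f(z_2))\le2/k$. Taking $z_2\in B_k(\sigma,\delta)$, we obtain
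\begin{equation}\label{large}
d(f(z),f(z_{\sigma,\delta}))\le3/k\quad\text{for all }z\in Q_k(\sigma,\delta),\text{ provided that }\delta\in C_0.
\end{equation}

\emph{Step 2.} For $q\in D$ and $\sigma\in S$, let $\delta_q(\sigma)$ be the least element of $T_q\cap C_0$ above $\sigma$. By Fodor's lemma, the ordinal $\zeta$ attached to $(k,\sigma,\delta_q(\sigma))$ has a constant value $\zeta_{k,q}$ for $\sigma$ in an unbounded set $S_{k,q}\subseteq S$. Put $\alpha:=\sup_{k,q}\zeta_{k,q}<\kappa$, and remove from each $S_{k,q}$ its elements $\le\alpha$.

Let $\delta\in T_q\cap C_0$ and $\sigma\in S$ with $\alpha<\sigma<\delta$. Let $\sigma'\in S_{k,q}$ be above $\delta$, and put $\delta':=\delta_q(\sigma')$. Write $\eta$ and $\eta'$ for the ordinals attached to $(k,\sigma,\delta)$ and $(k,\sigma',\delta')$. The sets $Q_k(\sigma,\delta)$ and $Q_k(\sigma',\delta')$ meet. Indeed, take $s=\sigma$ and any $t\in T$ above $\eta'$, with $b=t$, and let $a$ equal $a_{\sigma,\delta}$ on $[\sigma,\eta)$, $a_{\sigma',\delta'}$ on $[\sigma',\eta')$, and $\sigma$ elsewhere. By \eqref{large},
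$$d(f(z_{\sigma,\delta}),f(z_{\sigma',\delta'}))\le6/k.$$
Any two such pairs $(\sigma,\delta)$ can be compared with the same $\sigma'$, and $k$ is arbitrary. Hence $f(z_{\sigma,\delta})$ has one and the same value $r_q$ for all $\delta\in T_q\cap C_0$ and $\sigma\in S\cap(\alpha,\delta)$.

\emph{Step 3.} Let $C$ be the set of $\xi\in C_0$ such that, for all $k\ge1$, $q\in D$ and $\beta<\xi$, some $\sigma\in S_{k,q}$ satisfies $\beta<\sigma<\delta_q(\sigma)<\xi$. It is an intersection of at most $\mathfrak m$ clubs, so it is a club.

Let $w=w_{q_0,s_0,t_0}$ with $q_0\in P$ and $s_0\in S\cap C$, and let $\varepsilon>0$. By Lemma \ref{top}$(ii)$ and the continuity of $\rho$, there are $\beta<s_0$ and an open set $W\ni q_0$ such that $d(f(z),f(w))\le\varepsilon$ whenever $q\in D\cap W$ and $z\in Z_q$ satisfies
$$\beta<s\le s_0,\qquad a=s_0\text{ on }[s_0,\kappa),\qquad t=t_0,\qquad b=t_0.$$
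Given $q\in D\cap W$ and $k$, choose $\sigma\in S_{k,q}$ with $\beta<\sigma<\delta:=\delta_q(\sigma)<s_0$. One of the points $z$ just described lies in $Q_k(\sigma,\delta)$: take $s=\sigma$, with $a=a_{\sigma,\delta}$ on $[\sigma,\eta)$ and $a=s_0$ afterwards. By \eqref{large}, $d(r_q,f(w))\le\varepsilon+3/k$. Therefore
\begin{equation}\label{limit}
d(r_q,f(w))\le\varepsilon\quad\text{for all }q\in D\cap W.
\end{equation}
As $D$ is dense and $\varepsilon$ is arbitrary, $f(w)$ depends only on $q_0$. Call it $f_*(q_0)$. This gives $(b)$. If $q_0\in D$, then \eqref{limit} gives $f_*(q_0)=r_{q_0}$, which proves $(a)$. Finally, for $q_1\in W$, the point $f_*(q_1)$ lies in the closure of $\{r_q:q\in D\cap W\}$. So $d(f_*(q_1),f_*(q_0))\le\varepsilon$, and $f_*$ is continuous.
\end{proof}

We now show that a separable measure living at large heights is controlled by the points $z_{\sigma,\delta}$.

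\begin{lemma}\label{null} Let $\gamma\in\mathcal P_s(Z)$ vanish on $\{s\le\alpha\}$ and on $\{t\le\alpha\}$ for every $\alpha<\kappa$. Let $C$ be a club, and let $O\subseteq Z$ be a cozero set containing no point $z_{\sigma,\delta}$ with $\delta\in C$. Then $\gamma(O)=0$.
\end{lemma}

\begin{proof} We may assume that $0\in C$. For a point of $O$, put $\tau:=\sup(C\cap t)$, so that $\tau\in C$ and $\tau\le t$. Define $\chi:O\to\kappa$ by
$$\chi:=\begin{cases}
b(s^-)&\text{if }t<s,\\
a(t^-)&\text{if }s<t=\tau,\\
a(\tau)&\text{if }s\le\tau<t,\\
\min\{\xi\in C:\xi>\tau\}&\text{if }\tau<s<t.
\end{cases}$$
In the second case $a(t^-)$ exists, since otherwise the point would be some $z_{\sigma,\delta}$ with $\delta=t\in C$. In the fourth case $\chi\ge t$. Thus $\chi\ge\min(s,t)$ in all cases.

We check that $\chi$ is locally constant. Primes refer to a nearby point of $O$.

In the first case, choose $\alpha\in[t,s)$ with $b$ constant on $[\alpha,s)$. On the neighbourhood defined by $t'\le\alpha<s'\le s$ and $b'=\chi$ on $[\alpha,s)$, we have $\chi'=\chi$.

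In the second case, choose $\alpha\in C\cap[s,t)$ with $a$ constant on $[\alpha,t)$. On the neighbourhood defined by $s'\le\alpha<t'\le t$ and $a'=\chi$ on $[\alpha,t)$, we have $\alpha\le\tau'\le t'$. So the second or the third case applies there, and both give $\chi'=\chi$.

In the last two cases, the condition $\tau<t'\le t$ implies $\tau'=\tau$. It remains to add the conditions $s'\le\tau$ and $a'(\tau)=a(\tau)$ in the third case, and $\tau<s'\le s<t'$ in the fourth.

Write $O=\{g>0\}$, and let $(e_\xi)_{\xi<\kappa}$ be the unit vectors of $\ell^1(\kappa)$. The map equal to $g\,e_\chi$ on $O$ and to $0$ elsewhere is continuous. Since $\gamma$ is separable, this map takes its values almost everywhere in a separable subspace, which involves only countably many coordinates. If $\alpha<\kappa$ bounds these coordinates, then $\min(s,t)\le\chi\le\alpha$ almost everywhere on $O$. Hence $\gamma(O)=0$.
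\end{proof}

We can now prove the main result. For $\mu\in\mathcal P_s(X_0)$ and $\nu\in\mathcal P_s(Y_0)$, put
$$\Pi_\rho(\mu,\nu):=\{\lambda\in\mathcal P_s(P):(\rho_1)_\#\lambda=\mu,\ (\rho_2)_\#\lambda=\nu\}.$$

\begin{theorem}\label{main} Let $\mathfrak m$ be an infinite cardinal, let $X_0$, $Y_0$ and $P$ be nonempty completely regular Hausdorff spaces of weight at most $\mathfrak m$, and let $\rho:P\to X_0\times Y_0$ be continuous. There exist completely regular Hausdorff spaces $X$ and $Y$ of weight at most $\mathfrak m^+$, continuous maps
$$u:X\to X_0,\qquad v:Y\to Y_0,\qquad\theta:X\times Y\to P,$$
and affine maps $\mu\mapsto\hat\mu$ from $\mathcal P_s(X_0)$ to $\mathcal P_s(X)$ and $\nu\mapsto\hat\nu$ from $\mathcal P_s(Y_0)$ to $\mathcal P_s(Y)$, such that the following hold for all $\mu$ and $\nu$.

$(i)$ $u_\#\hat\mu=\mu$, and every Baire subset of $X$ differs by a $\hat\mu$-null set from $u^{-1}(A)$ for some Baire set $A\subseteq X_0$. The same holds for $v$ and $\hat\nu$.

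$(ii)$ The map $\gamma\mapsto\theta_\#\gamma$ is an affine homeomorphism from $\Pi_s(\hat\mu,\hat\nu)$ onto $\Pi_\rho(\mu,\nu)$. Moreover, $(u\times v)_\#\gamma=\rho_\#\theta_\#\gamma$ for every $\gamma\in\Pi_s(\hat\mu,\hat\nu)$.

$(iii)$ For $c_0\in C_b(X_0\times Y_0)$, the problem {\bf (DP)} has the same value for the data $(\hat\mu,\hat\nu,c_0\circ(u\times v))$ as for $(\mu,\nu,c_0)$.

$(iv)$ If $\mathfrak m=\aleph_0$, then $\Pi_s(\hat\mu,\hat\nu)=\Pi_\sigma(\hat\mu,\hat\nu)$.
\end{theorem}

\begin{proof} We use the spaces and maps constructed above.

$(i)$ In Lemma \ref{factor}, one ordinal $\alpha$ serves for countably many functions. So $\phi\mapsto\phi_\infty$ is a positive linear map from $C_b(X)$ to $C_b(X_0)$, it preserves constants, and $\phi_n\downarrow0$ implies $(\phi_n)_\infty\downarrow0$. The formula
$$\int\phi\,d\hat\mu:=\int\phi_\infty\,d\mu$$
therefore defines $\hat\mu\in\mathcal P_\sigma(X)$, which depends affinely on $\mu$. Clearly $u_\#\hat\mu=\mu$, and $\hat\mu(\{s\le\alpha\})=0$ for every $\alpha$. If $f$ is a continuous map into a metric space $M$, then $(g\circ f)_\infty=g\circ f_\infty$ for $g\in C_b(M)$. Hence $f_\#\hat\mu=(f_\infty)_\#\mu$, and $\hat\mu$ is separable. Consider the subsets of $X$ which agree on some set $\{s>\alpha\}$ with the preimage under $u$ of a Baire set. They form a $\sigma$-algebra, which contains the cozero sets by Lemma \ref{factor}. This proves $(i)$ for $X$, and the proof for $Y$ is the same.

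$(ii)$ Lemma \ref{product}$(b)$ determines $f_*$ uniquely, and one pair $(s,t)$ computes it for countably many maps $f$ at once. So $f\mapsto f_*$ is a positive linear map from $C_b(Z)$ to $C_b(P)$, it preserves constants, and $f_n\downarrow0$ implies $(f_n)_*\downarrow0$. For $\lambda\in\mathcal P_s(P)$, define $\gamma_\lambda\in\mathcal P_\sigma(Z)$ by
\begin{equation}\label{lift}
\int f\,d\gamma_\lambda:=\int f_*\,d\lambda.
\end{equation}
As in $(i)$, we have $f_\#\gamma_\lambda=(f_*)_\#\lambda$ for continuous maps $f$ into metric spaces, so $\gamma_\lambda$ is separable. Evaluating at $w_{q,s,t}$ with $s$ large, we find
$$(g\circ\theta)_*=g,\qquad(\phi\oplus\psi)_*=\phi_\infty\circ\rho_1+\psi_\infty\circ\rho_2,\qquad(c_0\circ(u\times v))_*=c_0\circ\rho$$
for all bounded continuous $g$, $\phi$, $\psi$ and $c_0$. Thus $\theta_\#\gamma_\lambda=\lambda$ and $(u\times v)_\#\gamma_\lambda=\rho_\#\lambda$, and the marginals of $\gamma_\lambda$ are the lifts of $(\rho_1)_\#\lambda$ and $(\rho_2)_\#\lambda$. Lifting is injective by $(i)$. Hence $\gamma_\lambda\in\Pi_s(\hat\mu,\hat\nu)$ if and only if $\lambda\in\Pi_\rho(\mu,\nu)$.

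Now let $\gamma\in\Pi_s(\hat\mu,\hat\nu)$ be arbitrary, and put $\lambda:=\theta_\#\gamma\in\mathcal P_s(P)$. Given $f\in C_b(Z)$, take $\alpha$ and $C$ from Lemma \ref{product}. By part $(a)$ of that lemma, the cozero set
$$\{s>\alpha\}\cap\{f\ne f_*\circ\theta\}$$
contains no $z_{\sigma,\delta}$ with $\delta\in C$. The marginals of $\gamma$ vanish on sets of bounded height, so this set is null by Lemma \ref{null}. Therefore $f=f_*\circ\theta$ almost everywhere, and $\gamma=\gamma_\lambda$. The affine maps $\gamma\mapsto\theta_\#\gamma$ and $\lambda\mapsto\gamma_\lambda$ are thus inverse to each other. The first is continuous because $\theta$ is, and the second by \eqref{lift}.

$(iii)$ If $\phi\oplus\psi\le c_0\circ(u\times v)$, then $\phi_\infty\oplus\psi_\infty\le c_0$, and the integrals are unchanged. Conversely, a feasible pair for $c_0$ can be composed with $u$ and $v$.

$(iv)$ In this case $Z$ has weight at most $\aleph_1$, so all its Baire measures are separable.
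\end{proof}

\begin{corollary}\label{noplan} There are completely regular Hausdorff spaces $X$ and $Y$ of cardinality $\aleph_1$, carrying two-valued separable Baire probability measures which are not the marginals of any Baire measure on $X\times Y$. In particular, the product of these measures has no Baire extension.
\end{corollary}

\begin{proof} Take $\mathfrak m=\aleph_0$, $X_0=P=\{0\}$, $Y_0=\{0,1\}$ and $\rho(0)=(0,0)$. Let $\mu$ be the Dirac measure at $0$ and $\nu$ the Dirac measure at $1$. Then $\Pi_\rho(\mu,\nu)=\emptyset$, so $\Pi_\sigma(\hat\mu,\hat\nu)=\emptyset$ by Theorem \ref{main}. The lifts are two-valued by $(i)$. Each point of $X$ or $Y$ is described by finitely many countable ordinals, so both spaces have cardinality $\aleph_1$.
\end{proof}

By \cite{He}, the Hewitt realcompactification $\upsilon X$ can be identified with the space of two-valued Baire probability measures on $X$. The canonical map $\upsilon(X\times Y)\to\upsilon X\times\upsilon Y$ then sends a measure to its pair of marginals.

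\begin{corollary}\label{hewitt} Every separable metrizable space $P$, possibly empty, is homeomorphic to a fibre of the canonical map $\upsilon(X\times Y)\to\upsilon X\times\upsilon Y$ for some completely regular Hausdorff spaces $X$ and $Y$ of weight at most $\aleph_1$.
\end{corollary}

\begin{proof} Corollary \ref{noplan} gives the empty fibre. If $P\ne\emptyset$, apply Theorem \ref{main} with $\mathfrak m=\aleph_0$ and one-point spaces $X_0$ and $Y_0$. The plans between the two lifts form a copy of $\mathcal P_\sigma(P)$. If $\gamma_\lambda$ is two-valued, so is $\lambda=\theta_\#\gamma_\lambda$, which is then a Dirac measure. If $\lambda$ is a Dirac measure, the functional \eqref{lift} is multiplicative, so $\gamma_\lambda$ is two-valued. The fibre is therefore homeomorphic to the set of Dirac measures on $P$, that is, to $P$.
\end{proof}

\section{Duality between {\bf (RP)} and {\bf (RD)}}\label{S3}

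By Theorem \ref{main}, the topology can impose constraints that {\bf (DP)} ignores. We now show that the forbidden rectangles account for all of them, once an arbitrarily small mass may be left behind. Separability enters through the following elementary lemma.

\begin{lemma}\label{cells} Let $\mu\in\mathcal P_s(X)$, let $d$ be a continuous pseudometric on $X$, and let $\varepsilon>0$.

$(i)$ There is a Baire partition $A_0,\dots,A_n$ of $X$ such that $\mu(A_0)\le\varepsilon$ and $A_1,\dots,A_n$ have $d$-diameter at most $\varepsilon$.

$(ii)$ There are continuous functions $g_0,\dots,g_n\ge0$ with sum $1$ such that $\int g_0\,d\mu\le\varepsilon$ and $\{g_i>0\}$ has $d$-diameter at most $\varepsilon$ for $i\ge1$.
\end{lemma}

\begin{proof} By separability, there are finitely many open $d$-balls of radius $\varepsilon/4$ whose union has measure at least $1-\varepsilon$. Making them disjoint gives $(i)$. Let $k_i:X\to[0,1]$ be continuous, equal to $1$ on the $i$-th ball and to $0$ outside the concentric ball of radius $\varepsilon/2$. For $(ii)$, take $g_i:=k_i\prod_{1\le j<i}(1-k_j)$ and $g_0:=\prod_j(1-k_j)$.
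\end{proof}

\begin{theorem}\label{relaxed} Let $\mu\in\mathcal P_s(X)$ and $\nu\in\mathcal P_s(Y)$, and let $c$ be a bounded cost with the property $(H)$. Then
$$\val{\bf (RP)}=\val{\bf (RD)},$$
the value $+\infty$ being allowed.
\end{theorem}

\begin{proof} If $(\phi,\psi)$ is admissible and $\gamma$ is a partial plan of mass at least $1-\varepsilon$, then
$$\int c\,d\gamma\ge\int\phi\oplus\psi\,d\gamma\ge\int\phi\,d\mu+\int\psi\,d\nu-\varepsilon(\|\phi\|_\infty+\|\psi\|_\infty).$$
Hence $\val{\bf (RD)}\le\val{\bf (RP)}$. For the converse we may assume that $0\le c\le1$.

Let $\mathcal K$ be the convex cone of non-negative multiples of partial plans. For $\gamma\in\mathcal K$, let $g_\gamma$ and $h_\gamma$ be the densities of its marginals with respect to $\mu$ and $\nu$. Fix $N>0$, and define on $L^1(\mu)\times L^1(\nu)$ the sublinear functional
$$\Phi_N(g,h):=\inf_{\gamma\in\mathcal K}\left\{\int c\,d\gamma+N\|g-g_\gamma\|_1+N\|h-h_\gamma\|_1\right\}.$$
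It satisfies $0\le\Phi_N(g,h)\le N(\|g\|_1+\|h\|_1)$. By the Hahn-Banach theorem, it has a linear minorant which agrees with it at $(1,1)$. So there are Baire functions $\phi$ and $\psi$, bounded in absolute value by $N$, with
\begin{equation}\label{HB}
\int\phi\,d\mu+\int\psi\,d\nu=\Phi_N(1,1),\qquad\int\phi\oplus\psi\,d\gamma\le\int c\,d\gamma\quad(\gamma\in\mathcal K).
\end{equation}

Let $\varepsilon>0$. Take partitions $(A_i)$ and $(B_j)$ from Lemma \ref{cells}$(i)$ for $d_X$ and $d_Y$. Refine the cells of positive index so that they are nonempty and $\phi$, respectively $\psi$, oscillates by at most $\varepsilon$ on each of them. For $i,j\ge1$, put $\phi':=\inf_{A_i}\phi-2\varepsilon$ on $A_i$ and $\psi':=\inf_{B_j}\psi$ on $B_j$. Put $\phi':=-N$ on $A_0$ and $\psi':=-N$ on $B_0$.

If $i=0$ or $j=0$, then $\phi'\oplus\psi'\le0\le c$ on $A_i\times B_j$. Suppose that $i,j\ge1$ and that $A_i\times B_j$ is not forbidden. By restriction, this rectangle carries a nonzero partial plan, and \eqref{HB} gives
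$$\inf_{A_i}\phi+\inf_{B_j}\psi\le\sup_{A_i\times B_j}c\le\inf_{A_i\times B_j}c+2\varepsilon.$$
Hence $(\phi',\psi')$ is admissible. Its value is at least $\Phi_N(1,1)-4(N+1)\varepsilon$. It follows that $\val{\bf (RD)}\ge\Phi_N(1,1)$.

It remains to bound $\Phi_N(1,1)$ from below. Let $\gamma\in\mathcal K$, and put
$$e:=\|1-g_\gamma\|_1+\|1-h_\gamma\|_1,\qquad d\gamma':=\frac{d\gamma}{\max(1,g_\gamma(x))\max(1,h_\gamma(y))}.$$
Then $\gamma'\le\gamma$ is a partial plan. Since $rr'\ge r-(1-r')$ for $r,r'\in[0,1]$, its mass is at least
$$\int\min(1,g_\gamma)\,d\mu-\int(h_\gamma-1)^+\,d\nu\ge1-e.$$
So for each $\varepsilon>0$, either $e>\varepsilon$ or $\int c\,d\gamma\ge V_\varepsilon$. This gives $\Phi_N(1,1)\ge\min(N\varepsilon,V_\varepsilon)$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

The zero cost gives a marriage theorem.

\begin{corollary} Let $\mu\in\mathcal P_s(X)$ and $\nu\in\mathcal P_s(Y)$. There are partial plans of mass arbitrarily close to $1$ if and only if $\mu(A)+\nu(B)\le1$ for every forbidden rectangle $A\times B$.
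\end{corollary}

\begin{proof} If $A\times B$ is forbidden, every partial plan has mass at most $2-\mu(A)-\nu(B)$, so the condition is necessary. Conversely, assume it, and let $(\phi,\psi)$ be admissible for $c=0$. For $r\in\R$, the rectangle $\{\phi>r\}\times\{\psi\ge-r\}$ is covered by finitely many forbidden rectangles, so it is forbidden. Thus $\mu(\phi>r)\le\nu(-\psi>r)$ for all $r$, which gives $\int\phi\,d\mu+\int\psi\,d\nu\le0$. By Theorem \ref{relaxed}, $\val{\bf (RP)}$ is finite, which means that the required partial plans exist.
\end{proof}

\section{The classical duality as a special case}\label{S4}

If only trivial rectangles are forbidden, no mass needs to be left behind, and continuous potentials suffice.

\begin{theorem}\label{criterion} Let $\mu\in\mathcal P_s(X)$ and $\nu\in\mathcal P_s(Y)$. The following are equivalent.

$(i)$ Every forbidden rectangle $A\times B$ satisfies $\mu(A)\nu(B)=0$.

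$(ii)$ $\val{\bf (KP)}=\val{\bf (DP)}$ for every bounded cost with the property $(H)$.

\noindent In particular, $(i)$ implies that $\Pi_\sigma(\mu,\nu)\ne\emptyset$.
\end{theorem}

\begin{proof} $(ii)\Longrightarrow(i)$. Let $A\times B$ be forbidden and let $\varepsilon>0$. Choose continuous functions $g$ and $h$ with values in $[0,1]$, within $\varepsilon$ of $1_A$ in $L^1(\mu)$ and of $1_B$ in $L^1(\nu)$ respectively. The cost $c(x,y):=-g(x)h(y)$ has the property $(H)$. Every plan has cost at least $-2\varepsilon$. On the other hand, integrating $\phi\oplus\psi\le c$ against $\mu\otimes\nu$ gives $\val{\bf (DP)}\le-\mu(A)\nu(B)+2\varepsilon$. So $\mu(A)\nu(B)\le4\varepsilon$.

$(i)\Longrightarrow(ii)$. We first show that any two measures $\mu'\le\mu$ and $\nu'\le\nu$ of equal mass are the marginals of a Baire measure. Choose Baire measures $\gamma_1,\gamma_2,\dots$ successively, each with marginals dominated by what is left of $\mu'$ and $\nu'$, and with mass at least half the supremum of the possible masses. These masses tend to $0$. So no nonzero Baire measure has marginals dominated by the final remainders $\mu''$ and $\nu''$. The remainders have equal mass. If it were positive, their densities with respect to $\mu$ and $\nu$ would exceed some $r>0$ on sets $A$ and $B$ of positive measure. By $(i)$, some partial plan $\gamma$ charges $A\times B$. The restriction of $r\gamma$ to $A\times B$ would then have marginals dominated by $\mu''$ and $\nu''$, a contradiction. Hence $\sum_n\gamma_n$ has marginals $\mu'$ and $\nu'$.

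Let $c$ have the property $(H)$; we may assume that $0\le c\le1$. The functional
$$f\mapsto\inf\left\{\int\phi\,d\mu+\int\psi\,d\nu:\phi\in C_b(X),\ \psi\in C_b(Y),\ \phi\oplus\psi\ge f\right\}$$
is finite and sublinear on $C_b(X\times Y)$. Let $\Lambda$ be a linear minorant which agrees with it at $-c$. Then $\Lambda$ is positive, $\Lambda(\phi\oplus\psi)=\int\phi\,d\mu+\int\psi\,d\nu$, and $\Lambda(c)=\val{\bf (DP)}$. In the language of \cite{Ba}, it is an optimal finitely additive plan.

Given $\varepsilon>0$, take partitions of unity $(g_i)$ and $(h_j)$ from Lemma \ref{cells}$(ii)$ for $d_X$ and $d_Y$. Put $m_{ij}:=\Lambda(g_ih_j)$, so that $\sum_jm_{ij}=\int g_i\,d\mu$ and $\sum_im_{ij}=\int h_j\,d\nu$. When $m_{ij}>0$, the first paragraph gives a Baire measure $\gamma_{ij}$ with marginals
$$\frac{m_{ij}}{\int g_i\,d\mu}\,g_i\mu\qquad\text{and}\qquad\frac{m_{ij}}{\int h_j\,d\nu}\,h_j\nu.$$
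The sum $\gamma$ of these measures is a plan. For $i,j\ge1$, the cost oscillates by at most $2\varepsilon$ on $\{g_i>0\}\times\{h_j>0\}$, and this set carries $\gamma_{ij}$. So
$$\int c\,d\gamma_{ij}\le\Lambda(cg_ih_j)+2\varepsilon m_{ij}.$$
The terms with $i=0$ or $j=0$ have total mass at most $2\varepsilon$. Therefore $\int c\,d\gamma\le\Lambda(c)+4\varepsilon$, and $\val{\bf (KP)}\le\val{\bf (DP)}$. The reverse inequality follows by integrating the constraint against a plan.
\end{proof}

Condition $(i)$ holds whenever $\mu\otimes\nu$ has a Baire extension. In the next proposition, the first two cases use the classical construction by iterated integrals. In the third case we integrate the inner integral against a finitely additive extension of $\mu$, so that no continuity or measurability of it is needed.

\begin{proposition}\label{extension} Let $\mu\in\mathcal P_\sigma(X)$ and $\nu\in\mathcal P_\sigma(Y)$. Then $\mu\otimes\nu$ extends to a Baire measure on $X\times Y$ in each of the following cases:

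$(a)$ $\mu$ is $\tau$-additive;

$(b)$ $X$ is a $k$-space and $\nu$ is separable;

$(c)$ $X$ is pseudocompact.
\end{proposition}

\begin{proof} It suffices to find a positive linear functional $\Lambda$ on $C_b(X\times Y)$ such that $\Lambda(f_n)\to0$ when $f_n\downarrow0$, and $\Lambda(gh)=\int g\,d\mu\int h\,d\nu$ for $g\in C_b(X)$ and $h\in C_b(Y)$.

$(a)$ Let $f\in C_b(X\times Y)$, $y_0\in Y$ and $\varepsilon>0$. Each point of $X$ has a cozero neighbourhood on which $|f(\cdot,y)-f(\cdot,y_0)|<\varepsilon$ for all $y$ near $y_0$. Finitely many of these neighbourhoods cover a set of measure at least $1-\varepsilon$. So $y\mapsto\int f(x,y)\,d\mu(x)$ is continuous, and we let $\Lambda(f)$ be its integral against $\nu$. Monotone convergence applies to both integrals.

$(b)$ For compact $K\subseteq X$, the family $\{f(x,\cdot):x\in K\}$ is uniformly bounded and equicontinuous. Since $\nu$ is separable, $F_f(x):=\int f(x,y)\,d\nu(y)$ is continuous on $K$. Hence $F_f$ is continuous on $X$, and we put $\Lambda(f):=\int F_f\,d\mu$.

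$(c)$ By the Hahn-Banach theorem, the integral against $\mu$ extends to a positive linear functional $m$ of norm $1$ on the space of all bounded functions on $X$. Put $\Lambda(f):=m(F_f)$. Let $f_n\downarrow0$, and choose $x_n$ with $F_{f_n}(x_n)\ge\sup F_{f_n}-1/n$. Dini's theorem holds on pseudocompact spaces \cite{Gl}, so $f_n(\cdot,y)\to0$ uniformly for each $y$. In particular $f_n(x_n,y)\to0$. By dominated convergence, $0\le\Lambda(f_n)\le F_{f_n}(x_n)+1/n\to0$.
\end{proof}

\begin{corollary}\label{positive} Let $\mu\in\mathcal P_s(X)$ and $\nu\in\mathcal P_s(Y)$. Suppose that one of the measures is $\tau$-additive, or that one of the spaces is a $k$-space or is pseudocompact. Then $\val{\bf (KP)}=\val{\bf (DP)}$ for every bounded cost with the property $(H)$.
\end{corollary}

\begin{proof} Combine Proposition \ref{extension} with Theorem \ref{criterion}.
\end{proof}

\paragraph{\bf Three examples over the unit square} Apply Theorem \ref{main} with $\mathfrak m=\aleph_0$, $X_0=Y_0=[0,1]$, $\mu=\nu$ the Lebesgue measure, and $\rho$ the inclusion of a nonempty set $P\subseteq[0,1]^2$. The lifts $\hat\mu$ and $\hat\nu$ are separable and have the Lebesgue measure algebra. Their plans correspond bijectively to the Borel probability measures on $P$ with uniform marginals.

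\begin{example}[A unique plan and a duality gap]\label{ex1} Let $P=\{(r,1-r):r\in[0,1]\}$. There is exactly one plan. The cost $c=(u-v)^2$ is bounded and has the property $(H)$. By parts $(ii)$ and $(iii)$ of Theorem \ref{main},
$$\val{\bf (DP)}=0,\qquad\val{\bf (KP)}=\int_0^1(2r-1)^2\,dr=\frac13.$$
\end{example}

\begin{example}[Duality without a product measure] Let $P=\{(r,r'):r-r'\in\Q\}$. This set is Lebesgue null, so by Theorem \ref{main}$(ii)$ no plan extends $\hat\mu\otimes\hat\nu$. On the other hand, let $A,B\subseteq[0,1]$ be Borel sets of positive measure. The measure of $\{r\in A:r+h\bmod1\in B\}$ is a continuous function of $h$ with positive integral over $[0,1]$, so it is positive for some rational $h$. The plan corresponding to this rotation charges $u^{-1}(A)\times v^{-1}(B)$. By Theorem \ref{main}$(i)$, every forbidden rectangle has a null side. So the criterion of Theorem \ref{criterion} is strictly weaker than the existence of a Baire extension of the product measure.
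\end{example}

\begin{example}[The relaxation is needed] Let $P=\{(r,r'):r<r'\}$. A probability measure on $P$ cannot have equal marginals, since $r'-r$ has positive integral. So there is no plan. For $0<\varepsilon<1$, translation by $\varepsilon$ couples the uniform measures on $[0,1-\varepsilon]$ and $[\varepsilon,1]$ inside $P$. Since lifting is affine, $1-\varepsilon$ times the corresponding plan is a partial plan for $\hat\mu$ and $\hat\nu$. For $c=0$ we therefore have $\val{\bf (RP)}=\val{\bf (RD)}=0$, whereas $\val{\bf (KP)}=+\infty$. Thus {\bf (RP)} cannot be replaced by {\bf (KP)} in Theorem \ref{relaxed}.
\end{example}

\begin{thebibliography}{99}

\bibitem{Ar} W. Arveson, {\it Operator algebras and invariant subspaces}, Ann. of Math. 100 (1974), 433--532.

\bibitem{Ba} M. Bachir, {\it Monge-Kantorovich's duality for separable Baire measures in completely regular Hausdorff spaces}, arXiv:2503.03929 (2025).

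\bibitem{BLS} M. Beiglb\"ock, C. L\'eonard, W. Schachermayer, {\it A general duality theorem for the Monge-Kantorovich transport problem}, Studia Math. 209 (2012), 151--167.

\bibitem{Bo} V. I. Bogachev, {\it Measure Theory}, Vol. II, Springer, Berlin, 2007.

\bibitem{Co} W. W. Comfort, {\it On the Hewitt realcompactification of a product space}, Trans. Amer. Math. Soc. 131 (1968), 107--118.

\bibitem{Du} R. M. Dudley, {\it Convergence of Baire measures}, Studia Math. 27 (1966), 251--268.

\bibitem{Ed} D. A. Edwards, {\it A simple proof in Monge-Kantorovich duality theory}, Studia Math. 200 (2010), 67--77.

\bibitem{Fr} D. H. Fremlin, {\it Measure Theory}, Vol. 4, Torres Fremlin, Colchester, 2003.

\bibitem{Gl} I. Glicksberg, {\it The representation of functionals by integrals}, Duke Math. J. 19 (1952), 253--261.

\bibitem{He} E. Hewitt, {\it Linear functionals on spaces of continuous functions}, Fund. Math. 37 (1950), 161--189.

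\bibitem{Je} T. Jech, {\it Set Theory}, third edition, Springer, Berlin, 2003.

\bibitem{Jo} R. A. Johnson, {\it Products of two Borel measures}, Trans. Amer. Math. Soc. 269 (1982), 611--625.

\bibitem{Ke} H. G. Kellerer, {\it Duality theorems for marginal problems}, Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{KOT} N. Kemoto, H. Ohta, K. Tamano, {\it Products of spaces of ordinal numbers}, Topology Appl. 45 (1992), 245--260.

\bibitem{MS} E. Marczewski, R. Sikorski, {\it Measures in non-separable metric spaces}, Colloq. Math. 1 (1948), 133--139.

\bibitem{Oh} H. Ohta, {\it The Hewitt realcompactification of products}, Trans. Amer. Math. Soc. 263 (1981), 363--375.

\bibitem{RR} D. Ramachandran, L. R\"uschendorf, {\it A general duality theorem for marginal problems}, Probab. Theory Related Fields 101 (1995), 311--319.

\bibitem{Ri} P. Rigo, {\it A note on duality theorems in mass transportation}, arXiv:1907.07059 (2019).

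\bibitem{Wh} R. F. Wheeler, {\it The strict topology, separable measures, and paracompactness}, Pacific J. Math. 47 (1973), 287--302.

\end{thebibliography}

\end{document}
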